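# Random atomic objects and the optimal convergence rate of an algorithm for phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference map recovers an object from its Fourier moduli by combining two projections. Near the solution its convergence is set by the angles between the two constraint sets. Elser chose the $\gamma$ parameters of the map by treating the relative orientation of these sets as uniformly random and minimizing a Frobenius norm. We compute the convergence rate itself, for the projections that actually occur. The object consists of point atoms placed independently with density $\sigma<1/2$ on a periodic grid, so both projections are functions of the same random data. We prove that the squared cosines of the angles asymptotically fill the interval with endpoints $\frac12\pm\sqrt{\sigma(1-\sigma)}$, with exactly one outlier. This gives the limiting rate for all parameter values. For each step size $0<|\beta|\le1$ we find the $\gamma$ parameters that minimize it. At low density the optimal contraction factor for $\beta=\pm1$ is $\sqrt2/3$, whereas the Frobenius values give $1/\sqrt2$ and $1$.

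## 1. Introduction

A diffraction experiment records the Fourier moduli of an object and loses the phases. In crystallography the missing information comes from atomicity: the object occupies only a fraction $\sigma$ of the $N$ voxels in the unit cell. Let $\Pi_{\rm S}$ and $\Pi_{\rm F}$ be the nearest-point projections onto the support and Fourier modulus constraints. The *difference map* [1] searches for a point satisfying both by iterating

$$D=1+\beta\,(\Pi_{\rm S}\circ f_{\rm F}-\Pi_{\rm F}\circ f_{\rm S}),\qquad f_i=(1+\gamma_i)\Pi_i-\gamma_i .\tag{1}$$

For a given step size $\beta\ne0$, one would like to choose $\gamma_{\rm S}$ and $\gamma_{\rm F}$ so that the solution attracts as strongly as possible.

If the tangent spaces of the constraints are orthogonal, the answer is $\gamma_{\rm F}=-\gamma_{\rm S}=1/\beta$ [1]. Elser [2] replaced orthogonality by a uniformly random relative orientation, minimized the mean squared Frobenius norm of the linearized map, and obtained

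$$\gamma_{\rm S}=-\frac{4+(2+\beta)\sigma+\beta\sigma^2}{\beta(4-\sigma+\sigma^2)},\qquad \gamma_{\rm F}=\frac{6-2\sigma-\beta(2-3\sigma+\sigma^2)}{\beta(4-\sigma+\sigma^2)} .\tag{2}$$

He pointed out two limitations. A small Frobenius norm does not imply convergence, and the agreement of the random orientation with atomic objects rested on a non-rigorous evaluation of traces.

Later work has expressed the rates of several projection methods through the principal angles. Examples are the Douglas–Rachford iteration and its relaxations [3, 4] and generalized alternating projections [5]. For local convergence with randomly masked Fourier data, see [6]. These results do not say what the angles are in crystallography. Barnett *et al* [7] showed that the smallest angle can vanish. For random supports, Zhang and Zhang [8] proved generic local stability with up to $N^{1-\epsilon}$ atoms, and quantitative bounds with $O(\sqrt N)$ atoms.

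For uniformly random subspaces the angles obey Wachter's law [9], and the extreme angles converge to its edges [10]. The same limiting distribution holds for a random support and an *independent* Fourier or incoherent subspace [11–13]. In phase retrieval there is no such independence, since the object determines both its support and its phases. The closest treatment of a dependence of this kind is by Dudeja and Bakhshizadeh [14]. They analyse matrix products of fixed length, for Gaussian signals and subsampled Hadamard matrices. Traces of products of fixed length, normalized by $N$, cannot detect the isolated eigenvalues that may decide convergence.

Here we determine the limiting spectrum for random atomic objects, including its extreme eigenvalues (Theorem 1). From it we obtain the limiting convergence rate of (1) for all parameters (Theorem 2), and the parameters that replace (2) when this rate is minimized (Theorem 3).

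Section 2 defines the ensemble and states the spectral result, and Section 3 deduces the convergence rate. The spectral result is proved in Sections 4 and 5, with two concentration estimates deferred to the Appendix. Section 6 carries out the optimization.

## 2. Projections

Objects are real functions on a grid $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_\nu}$. The dimension $\nu$ is fixed and $N=|G|\to\infty$, with no other condition on the side lengths. We write $e_s$ for the site basis and $T_h$ for the translation $e_s\mapsto e_{s+h}$. The Fourier basis is $\psi_q(s)=N^{-1/2}{\rm e}^{{\rm i}q\cdot s}$, and $\hat\eta_q=\langle\psi_q,\eta\rangle$. At most $2^\nu$ frequencies satisfy $2q=0$.

### 2.1. Support projection

In the *atomic ensemble* the values $\rho_s$ of the object are independent copies of a fixed bounded random variable, with

$$\mathbb P(\rho_s\neq0)=\sigma\in(0,\tfrac12).$$

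Equal atoms correspond to $\rho_s\in\{0,1\}$. Let $S$ be the support of $\rho$ and $\xi$ its indicator vector. The projection $\Pi_{\rm S}$ may either restrict to a known $S$ or keep the $|S|$ voxels of largest modulus. Near $\rho$ both versions equal the linear projection $P={\rm diag}(\xi)$.

### 2.2. Fourier modulus projection

All moduli in $\hat\rho_q=|\hat\rho_q|{\rm e}^{{\rm i}\phi_q}$ are taken to be known. The map $\Pi_{\rm F}$ rescales each Fourier coefficient to the known modulus. It is smooth near $\rho$, and its derivative at $\rho$ is the orthogonal projection [2]

$$\widehat{(\pi\eta)}_q=\tfrac12\big(\hat\eta_q-{\rm e}^{2{\rm i}\phi_q}\hat\eta_{-q}\big).\tag{3}$$

The right side is replaced by zero if $2q=0$ or $\hat\rho_q=0$.

### 2.3. Principal angles

Let $y_1\le\dots\le y_{|S|}$ be the eigenvalues of $P\pi P$ on $\mathbb R^S$, the squared cosines of the principal angles. Since $P\rho=\rho$ and $\pi\rho=0$, we always have $y_1=0$. Put

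$$x_\pm=\tfrac12\pm\sqrt{\sigma(1-\sigma)},\qquad I=[x_-,x_+].\tag{4}$$

**Theorem 1.** *In the atomic ensemble, $y_2\to x_-$ and $y_{|S|}\to x_+$ in probability. The empirical distribution of the $y_i$ converges weakly, in probability, to the density*

$$\frac{\sqrt{(x_+-y)(y-x_-)}}{2\pi\sigma\,y(1-y)},\qquad y\in I.\tag{5}$$

The second moment of (5) gives $N^{-1}{\rm Tr}\,(P\pi)^2\to(\sigma+\sigma^2)/4$, the value predicted in [2]. The outlier $y_1$ is absent for uniformly random subspaces of these dimensions, and it will constrain the optimal parameters.

## 3. Convergence of the difference map

The derivative of (1) at $\rho$ is

$$d=1+\beta\big[(1+\gamma_{\rm F})P\pi-\gamma_{\rm F}P-(1+\gamma_{\rm S})\pi P+\gamma_{\rm S}\pi\big].$$

It is the identity on $\mathcal N=\ker P\cap\ker\pi$. Let $d_\perp$ be its restriction to $\mathcal N^\perp$, and set

$$u=1-\beta\gamma_{\rm F},\qquad v=1+\beta\gamma_{\rm S}.\tag{6}$$

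Then $d=u$ on ${\rm ran}\,P\cap\ker\pi$, and $d=v$ on $\ker P\cap{\rm ran}\,\pi$.

As in [3–5], we use the canonical form of two projections [15]. Apart from their common eigenspaces, $P$ and $\pi$ split into mutually orthogonal planes, one for each eigenvalue $y=y_i\in(0,1)$. On such a plane, with $x=1-y$,

$$P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad \pi=\begin{pmatrix}y&\sqrt{xy}\\ \sqrt{xy}&x\end{pmatrix},\quad d(x)=\begin{pmatrix}y+ux&(\beta+v-u)\sqrt{xy}\\-\beta\sqrt{xy}&y+vx\end{pmatrix}.$$

The characteristic polynomial of $d(x)$ is

$$\Phi_x(\mu)=(\mu-y-ux)(\mu-y-vx)+\beta(\beta+v-u)xy .\tag{7}$$

Note that $d(1)={\rm diag}(u,v)$. Define

$$R=\max\big\{|\mu|:\ \Phi_x(\mu)=0\ \text{ for some }x\in I\cup\{1\}\big\}.\tag{8}$$

**Theorem 2.** *The spectral radius of $d_\perp$ converges in probability to $R$, and its spectral norm to $\max_{x\in I\cup\{1\}}\|d(x)\|$. Both limits are uniform on bounded sets of parameters.*

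*If $R<R'<1$, then with probability tending to one $\rho$ has a neighbourhood from which the iterates $D^j$ converge, with error $O(R'^j)$, to a fixed point that $\Pi_{\rm S}\circ f_{\rm F}$ maps to $\rho$.*

*Proof.* With probability tending to one, ${\rm ran}\,P\cap{\rm ran}\,\pi=\{0\}$ by Theorem 1. The eigenvalue $u$ occurs, with eigenvector $\rho$. The central limit estimate (12) below shows that only $o(N)$ coefficients $\hat\rho_q$ vanish. Hence ${\rm rank}\,\pi=N/2-o(N)>|S|$, and the eigenvalue $v$ occurs too. By Theorem 1, the set $\{1-y_i\}$ converges in Hausdorff distance to $I\cup\{1\}$. Both limits now follow by continuity.

For small $\eta\in\mathcal N$, both projections send $\rho+\eta$ to $\rho$. Thus $f_i(\rho+\eta)=\rho-\gamma_i\eta$, and $\rho+\eta$ is a fixed point of the stated kind. Since $D$ is smooth near $\rho$, for $w\perp\mathcal N$ we have

$$D(\rho+\eta+w)=\rho+\eta+d_\perp w+O\big((\|\eta\|+\|w\|)\|w\|\big).$$

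Choose a norm on $\mathcal N^\perp$ in which $d_\perp$ has norm less than $R'$. Close to $\rho$, each step then contracts $w$ by a factor at most $R'$ and moves $\eta$ by $O(\|w\|)$. These displacements are summable, so an orbit starting close enough stays close and converges as claimed. ∎

## 4. Moments of projection products

### 4.1. Smoothed projections

The phases in (3) are singular at $\hat\rho_q=0$. We therefore bound $\pi$ and $1-\pi$ from above by smooth functions of $\rho$. Fix $\delta>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,\infty)$. With $\chi_q=\chi(|\hat\rho_q|)$, define

$$\widehat{(A_\pm\eta)}_q=(1-\tfrac12\chi_q)\,\hat\eta_q\mp\tfrac12\chi_q{\rm e}^{2{\rm i}\phi_q}\hat\eta_{-q}\qquad(2q\ne0).\tag{9}$$

On frequencies with $2q=0$, put $A_+=0$ and $A_-=1$. Then

$$\pi\le A_+\le1,\qquad 1-\pi\le A_-\le1,\qquad \|A_+\rho\|\le\delta\sqrt N,\qquad A_-\rho=\rho .\tag{10}$$

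Let $A$ denote either operator. Both $A$ and $P$ are *covariant*: translating $\rho$ by $h$ conjugates them by $T_h$. We take $N\to\infty$ at fixed $\delta$, and constants may depend on $\delta$ unless we say otherwise.

The power $A^j$ has the form (9) with $\chi$ replaced by $1-(1-\chi)^j$. Its coefficients are functions of $\hat\rho_q\in\mathbb C$ whose derivatives of order $i\le3$ are $O(j^i)$. If $\rho'$ differs from $\rho$ only at the site $h$, then $\hat\rho_q$ changes by $(\rho'_h-\rho_h)N^{-1/2}{\rm e}^{-{\rm i}q\cdot h}$. Taylor's formula gives, in operator norm,

$$A^j(\rho')-A^j(\rho)=\frac{\rho'_h-\rho_h}{\sqrt N}\,(KT_h+K'T_{-h})+O(j^2/N).\tag{11}$$

Here $K$ and $K'$ depend on $\rho$ and $j$, but not on $h$ or $\rho'_h$. They have norm $O(j)$ and commute with the projections $E_q$ onto ${\rm span}(\psi_q,\psi_{-q})$.

Let $\zeta$ be a centred isotropic complex Gaussian with $\mathbb E|\zeta|^2={\rm Var}\,\rho_s>0$. For $2q\neq0$, the variable $\hat\rho_q$ has the same mean and covariance as $\zeta$. Lindeberg's replacement argument gives, uniformly in such $q$ and for smooth $\varphi$,

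$$|\mathbb E\varphi(\hat\rho_q)-\mathbb E\varphi(\zeta)|\le CN^{-1/2}\sup|\nabla^3\varphi| .\tag{12}$$

The limiting moments of $A$ are therefore $a_j=\frac12+\frac12\mathbb E(1-\chi(|\zeta|))^j$.

### 4.2. The free model

In a tracial von Neumann algebra, let $\mathsf p$ be a projection of trace $\sigma$. Let $0\le\mathsf a\le1$ be free from $\mathsf p$, with moments $a_j$. Define

$$m_0=1,\qquad m_j=\sigma^{-1}{\rm tr}\,(\mathsf{pap})^j,\qquad g(\lambda)=\sum_{j\ge0}m_j\lambda^{-j-1}.$$

We use the law of two free projections [16, Example 3.6.7]. If $\mathsf q$ is a projection free from $\mathsf p$, of trace $t<1-\sigma$, then

$$\|\mathsf{pqp}\|=b(t):=\big(\sqrt{\sigma(1-t)}+\sqrt{t(1-\sigma)}\big)^2.$$

For $t=\frac12$, the law of $\mathsf{pqp}$ on the range of $\mathsf p$ is (5).

Let $\delta$ be small enough that $a_1<1-\sigma$. We claim that

$$m_j\le b^j,\qquad b:=b(a_1).\tag{13}$$

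Regard $\mathsf a$ as a classical random variable, and let $\mathsf q$ indicate the event that an independent uniform variable on $[0,1]$ is at most $\mathsf a$. Take $\mathsf p$ free from both. Since $\mathsf q-\mathsf a$ is orthogonal to all functions of $\mathsf a$, freeness makes it orthogonal to the algebra generated by $\mathsf a$ and $\mathsf p$. The conditional expectation onto that algebra therefore sends $\mathsf{pqp}$ to $\mathsf{pap}$. It is a contraction, which proves (13).

As $\delta\to0$ we have $a_j\to\frac12$ for $j\ge1$. Hence $b\to x_+$, and the $m_j$ tend to the moments of (5). For $\lambda>x_+$, (13) then shows that $g(\lambda)$ tends to the Cauchy transform of (5),

$$g_0(\lambda)=\frac{(1-2\sigma)(\lambda-\frac12)-\sqrt{(\lambda-x_-)(\lambda-x_+)}}{2\sigma\lambda(1-\lambda)}.$$

Put $\kappa=\sigma/(1-\sigma)$. Since $x_+x_-=(1-2\sigma)^2/4$, substitution gives $\kappa\,x_+(1-x_+)g_0(x_+)^2=1$. Both $\lambda(1-\lambda)$ and $g_0(\lambda)$ decrease on $(x_+,1)$. For every $\lambda_0\in(x_+,1)$ there is thus a number $\vartheta<1$, independent of $\delta$, such that for all small $\delta$

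$$b<\lambda_0,\qquad \kappa\,\lambda(1-\lambda)\,g(\lambda)^2\le\vartheta^2\quad\text{for all }\lambda\ge\lambda_0 .\tag{14}$$

### 4.3. Comparison with the atomic ensemble

Set $n=\lceil(\log\log N)^2\rceil$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *With probability tending to one, $|((PAP)^j)_{ss}-m_j|\le N^{-2/5}$ for all $s\in S$ and $1\le j\le2n$.*

**Lemma 2.** *Fix $j\ge0$ and a sign. Let $Y$ be the matrix whose column $s$ is $T_{\pm s}(PA)^jPe_s$. There is a random vector $\overline Y$ such that $N^{-1/2}\|Y-\overline Y\xi^{\rm T}\|\to0$ in probability.*

Lemma 1 yields the second assertion of Theorem 1. The empirical moments of $PA_+P$ on $\mathbb R^S$ converge to the $m_j$. The rank of $A_+-\pi$ is at most the number of $q$ with $|\hat\rho_q|<\delta$. By (12), the expectation of this number is at most $(C\delta^2+o(1))N$, with $C$ independent of $\delta$. A perturbation changes the eigenvalue counting function by at most its rank, so letting $\delta\to0$ gives (5).

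It remains to show that no eigenvalue other than $y_1$ stays away from $I$.

## 5. Extreme eigenvalues of projection products

We use the cavity method [17], comparing the object with one from which a single atom is removed. Removing an atom also changes every phase, and this adds a term of leading order to the cavity equation. Lemma 2 will show that the added term is proportional to $\rho_s$. The relation $\pi\rho=0$ will then force it to be small.

### 5.1. High powers

Fix $\lambda_0\in(x_+,1)$ and a small $\delta$ for which (14) holds. Let $H$ be one of

$$H_+=A_+,\qquad H_-=A_--\rho\rho^{\rm T}/\|\rho\|^2,$$

omitting the subtraction if $\rho=0$, and put $X=PHP$. By (10), $0\le H\le1$. Also $y_{|S|}\le\|X\|$ for $H_+$, and $1-y_2\le\|X\|$ for $H_-$. Theorem 1 will follow, on letting $\delta\to0$, once we show in both cases that

$$\limsup_{N\to\infty}\mathbb P(\|X\|\ge\lambda_0)\le C_0\delta^2 .\tag{15}$$

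Throughout, $C_0$ denotes constants independent of $\delta$.

Let $k=\lceil(\log N)^2\rceil$ and define

$$\lambda=({\rm Tr}\,X^{2k}+\lambda_0^{2k})^{1/2k},\qquad \tilde X=X/\lambda,\qquad Z=\tilde X^k .$$

Then $\max(\lambda_0,\|X\|)\le\lambda\le1+o(1)$. The Hilbert–Schmidt norm satisfies $\|Z\|_{\rm HS}\le1$, and $\|Z\|_{\rm HS}^2\ge\frac12$ when $\|X\|\ge\lambda_0$. It therefore suffices to bound $\mathbb E\|Z\|^2_{\rm HS}$.

Uniformly over all objects and all $0\le i\le n+1$,

$$\|\tilde X^{k-i}\|_{\rm HS}^2\le2,\qquad\|\tilde X^{k-i}-Z\|_{\rm HS}=o(1),\qquad \|Z(X-\lambda)\|_{\rm HS}=o(1).\tag{16}$$

Indeed, Hölder's inequality bounds the first quantity by $N^{i/k}$. For the other two, split the eigenvalues of $\tilde X$ at $1-(\log N)^{-1/2}$. Those above contribute $O(n^2/\log N)$ to the squared norm, and those below contribute $O(N\exp(-k/\sqrt{\log N}))$.

Put $\mu_i=\mathbb E\rho_s^i$. Let $\Omega$ be the event that $\|\rho\|^2\ge\mu_2N/2$ and

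$$|(X^j)_{ss}-m_j|\le N^{-1/3}\qquad(s\in S,\ j\le2n).$$

For $H_-$ and $j\ge1$ we have $X^j=(PA_-P)^j-\rho\rho^{\rm T}/\|\rho\|^2$. When $\|\rho\|^2\ge\mu_2N/2$, the subtracted matrix has entries $O(1/N)$ and columns of norm $O(N^{-1/2})$. Thus in both cases $\mathbb P(\Omega)\to1$, and Lemma 2 holds with $X^jP$ in place of $(PA)^jP$.

Set $\omega=b/\lambda_0<1$ and $\tau=\omega^n+N^{-1/7}$, so that $k\tau\to0$. By (13) and $\|\tilde X\|\le1$, on $\Omega$ we have for every $s\in S$

$$\|\tilde X^je_s\|\le\omega^j+\tau\quad(j\ge0),\qquad\|\tilde X^je_s\|\le\tau\quad(j\ge n).\tag{17}$$

### 5.2. Removing one atom

A subscript $[s]$ means that a quantity is evaluated after setting $\rho_s=0$. If $F$ is a matrix function of the object, then $F_{[s]}$ is independent of $\rho_s$ and equals $F$ when $s\notin S$. Consequently

$$\mathbb E\sum_{s\in S}\|F_{[s]}e_s\|^2=\kappa\,\mathbb E\|F(1-P)\|_{\rm HS}^2,\qquad \mathbb E\sum_{s\in G}\|F_{[s]}e_s\|^2\le2\,\mathbb E\|F\|_{\rm HS}^2 .\tag{18}$$

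**Lemma 3.** *On $\Omega$, uniformly in $s$, we have $(\lambda_{[s]}/\lambda)^k=1+o(1)$ and $\|Z-Z_{[s]}\|_{\rm HS}=o(1)$.*

*Proof.* We may assume $s\in S$. Write $e=e_s$, $P'=P-ee^{\rm T}$, $X'=P'XP'$ and $w=P'Xe$. Then $X-X'=ee^{\rm T}X+we^{\rm T}$ and $X'e=0$. Telescoping gives

$$X^i-X'^i=e(X^ie)^{\rm T}+\sum_{j=0}^{i-1}X'^{\,i-1-j}w\,(X^je)^{\rm T}.\tag{19}$$

Applying this to $e$ gives $P'X^ie=\sum_{j<i}(X^j)_{ss}X'^{\,i-1-j}w$. The coefficients are nonnegative, the first equals one, and $X'\ge0$. Hence $\|X'^{\,i-1}w\|\le\|X^ie\|$. By (19) and (17),

$$\|X^k-X'^k\|_{\rm HS}\le\sum_{j=0}^k\|X^{k-j}e\|\,\|X^je\|\le(k+1)\tau\lambda^k .$$

On $\Omega$, (11) gives $\|H-H_{[s]}\|=O(N^{-1/2})$. In the Schatten norm of order $2k$, the matrix $X'-X_{[s]}$ thus has norm $O(N^{-1/2})$, while $X'$ has norm at most $\lambda$. Telescoping and Hölder's inequality give $\|X'^k-X_{[s]}^k\|_{\rm HS}=O(kN^{-1/2})\lambda^k$. Altogether $\|X^k-X_{[s]}^k\|_{\rm HS}=o(\lambda^k)$. Both claims follow, since $\lambda^{2k}=\|X^k\|_{\rm HS}^2+\lambda_0^{2k}$. ∎

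Define the *cavity vectors* and their normalized sum by

$$c_s=(ZH)_{[s]}e_s,\qquad\bar c=N^{-1/2}\sum_{s\in G}c_s .$$

By (18), $\mathbb E\sum_s\|c_s\|^2\le2$. We write $o_{\mathbb P}(1)$ for a quantity whose norm tends to zero in probability.

**Lemma 4.** *For every bounded function $\varphi$,*

$$N^{-1/2}\sum_s\varphi(\rho_s)c_s=\big(\mathbb E\varphi(\rho_0)\big)\,\bar c+o_{\mathbb P}(1).$$

*Proof.* We may assume $\mathbb E\varphi(\rho_0)=0$. For $s\ne t$,

$$\mathbb E\,\varphi(\rho_s)\varphi(\rho_t)\langle c_s,c_t\rangle=\mathbb E\,\varphi(\rho_s)\varphi(\rho_t)\big\langle c_s-(c_s)_{[t]},\,c_t-(c_t)_{[s]}\big\rangle,$$

because each additional inner product on the right is independent of $\rho_s$ or of $\rho_t$. Applying (18) to $F=ZH-(ZH)_{[t]}$, we get

$$\mathbb E\Big\|\sum_s\varphi(\rho_s)c_s\Big\|^2\le C+C\sum_t\mathbb E\|ZH-(ZH)_{[t]}\|_{\rm HS}^2 .$$

The norms on the right are at most $2$, and by Lemma 3 they are uniformly $o(1)$ on $\Omega$. So the right side is $o(N)$. ∎

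### 5.3. The cavity equation

Call a family of vectors $(r_s)_{s\in S}$ *negligible* if $\sum_s\|r_s\|^2=o_{\mathbb P}(1)$.

**Lemma 5.** *There are a random vector $\alpha$, bounded in probability, and a negligible family $r_s$ such that*

$$Ze_s=g(\lambda)\,c_s+N^{-1/2}\rho_s\,\alpha+r_s\qquad(s\in S).\tag{20}$$

*Proof.* Work on $\Omega$, with $e$ and $P'$ as in Lemma 3. Put $\Delta=H-H_{[s]}$ and $M_j=(\tilde X^j)_{ss}$. We have

$$X-X_{[s]}=ee^{\rm T}X+P'H_{[s]}ee^{\rm T}+P'\Delta P.$$

Telescoping $X^k-X_{[s]}^k$ and using $X_{[s]}e=0$ gives the exact identity

$$Ze=M_ke+\frac1\lambda\sum_{j=0}^{k-1}\Big(\frac{X_{[s]}}{\lambda}\Big)^{k-1-j}P'\Big(M_jH_{[s]}e+\Delta\tilde X^je\Big).\tag{21}$$

For $i=k-1$ or $k$, we have $M_i\le\|\tilde X^ne\|\,\|\tilde X^{i-n}e\|$. So (16) and (17) give

$$\sum_{s\in S}M_i^2\le2\tau^2.\tag{22}$$

In particular $M_ke$ is negligible. The other terms of (21) fall into three groups.

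*Terms containing $M_j$ with $j\ge n$.* For $x,y\ge0$ and $n\le j<k$,

$$y^jx^{k-1-j}\le y^nx^{k-1-n}+y^{k-1}.$$

Integrating in $y$ against the spectral measure of $\tilde X$ at $e$ gives $0\le M_jx^{k-1-j}\le M_nx^{k-1-n}+M_{k-1}$. By the spectral theorem for $\tilde X_{[s]}$ and Lemma 3, the sum of these terms has norm at most

$$Ck\big(M_n\|(\tilde X^{k-1-n}H)_{[s]}e\|+M_{k-1}\big).$$

Since $M_n\le\tau$ and $k\tau\to0$, this is negligible by (16), (18) and (22).

*Terms containing $M_j$ with $j<n$.* Here $M_j=\lambda^{-j}(m_j+O(N^{-1/3}))\le2\omega^j$. By (16) and (18), uniformly in $j<n$,

$$\mathbb E\sum_s\|(\tilde X^{k-1-j}H)_{[s]}e_s-c_s\|^2=o(1).$$

The weights $\omega^j$ are summable, and $(\lambda_{[s]}/\lambda)^{k-1-j}=1+o(1)$ uniformly. So these terms add up to $g(\lambda)c_s$ and a negligible family.

*Terms containing $\Delta$.* By (17), the term of index $j$ has norm at most $CN^{-1/2}(\omega^j+\tau)$. The terms with $j>J$ together have norm at most $CN^{-1/2}(\omega^J+k\tau)$.

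Now fix $j$. For $H_-$, the matrix $X_{[s]}=X_{[s]}P'$ annihilates both $\rho_{[s]}$ and $\rho$. In either case, then, we may replace $\Delta$ by $A-A_{[s]}$. By (16) and Lemma 3, $(X_{[s]}/\lambda)^{k-1-j}=Z+o(1)$ in norm. By (11), the term of index $j$ is therefore

$$N^{-1/2}\rho_s\,\lambda^{-j-1}Z\,(KT_s+K'T_{-s})X^je_s+o(N^{-1/2}),$$

uniformly in $s$. The operators $ZK$ and $ZK'$ do not depend on $s$, and their Hilbert–Schmidt norms are bounded. Lemma 2 gives

$$\frac1N\sum_{s\in S}\|ZK(Ye_s-\overline Y)\|^2\le\frac1N\|ZK\|_{\rm HS}^2\,\|Y-\overline Y\xi^{\rm T}\|^2=o_{\mathbb P}(1),$$

and likewise for $K'$. Up to a negligible family, the term thus equals $N^{-1/2}\rho_s\alpha_j$, where $\alpha_j$ does not depend on $s$.

Let $J\to\infty$ sufficiently slowly and put $\alpha=\sum_{j\le J}\alpha_j$. This proves (20). Summing the squared norms in (20) over $s$ shows that $\alpha$ is bounded in probability. ∎

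### 5.4. Absence of further outliers

Write $g=g(\lambda)$, which is at most $C_0$ by (14). We sum (20) over $S$, first with weights $N^{-1/2}\rho_s$ and then with weights $N^{-1/2}$. We also sum the identity $c_s=ZHe_s$ over $s\notin S$. Lemma 4 and the law of large numbers give

$$\begin{aligned}N^{-1/2}Z\rho&=g\mu_1\bar c+\mu_2\alpha+o_{\mathbb P}(1),\\ Z\psi_0&=g\sigma\bar c+\mu_1\alpha+o_{\mathbb P}(1),\\ ZH(1-P)\psi_0&=(1-\sigma)\bar c+o_{\mathbb P}(1).\end{aligned}\tag{23}$$

By (10), the first left side has norm at most $2\delta$. Next, $ZH\psi_0=\iota Z\psi_0$, where $\iota=0$ for $H_+$ and $\iota=1$ for $H_-$; the second case uses $Z\rho=0$. Also $ZHP=ZX=\lambda Z+o(1)$ by (16). The third left side is thus $(\iota-\lambda)Z\psi_0+o(1)$. Eliminating $\alpha$ and $Z\psi_0$ from (23),

$$\big|1-\sigma-(\iota-\lambda)\,g\,(\sigma-\mu_1^2/\mu_2)\big|\;\|\bar c\|\le C_0\delta+o_{\mathbb P}(1).\tag{24}$$

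The Cauchy–Schwarz inequality gives $0\le\sigma-\mu_1^2/\mu_2\le\sigma$. If $\iota>\lambda$, then $\iota=1$ and $\frac12<\lambda<1$, and (14) gives

$$\sigma(1-\lambda)g\le\sigma\sqrt{\lambda(1-\lambda)}\,g\le\sqrt{\sigma(1-\sigma)}.$$

In all cases the coefficient in (24) is therefore at least $1-\sigma-\sqrt{\sigma(1-\sigma)}$, which is positive because $\sigma<\frac12$. Now (24) and the first line of (23) give $\|\alpha\|\le C_0\delta+o_{\mathbb P}(1)$.

Returning to (20), we obtain

$$\|Z\|_{\rm HS}\le g(\lambda_0)\Big(\sum_{s\in S}\|c_s\|^2\Big)^{1/2}+C_0\delta+o_{\mathbb P}(1).\tag{25}$$

The left side is at most one, so the last term may be truncated at one and then tends to zero in $L^2$. By (18), the inequality $H^2\le H$, and (16),

$$\mathbb E\sum_{s\in S}\|c_s\|^2=\kappa\,\mathbb E\,{\rm Tr}\,ZH(1-P)HZ\le\kappa\,\mathbb E\,{\rm Tr}\,Z(X-X^2)Z\le\kappa\lambda_0(1-\lambda_0)\,\mathbb E\|Z\|_{\rm HS}^2+o(1).$$

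Take $L^2$ norms in (25) and use (14). The number $z=(\mathbb E\|Z\|^2_{\rm HS})^{1/2}$ then satisfies $z\le\vartheta z+C_0\delta+o(1)$. Since $\vartheta<1$ does not depend on $\delta$, this proves (15) and completes the proof of Theorem 1. ∎

## 6. Optimal parameter values

We now minimize the rate (8) over $\gamma_{\rm S}$ and $\gamma_{\rm F}$ at fixed $\beta$. The substitution $(\beta,u,v)\mapsto(-\beta,v,u)$ leaves (7) unchanged, so it suffices to treat $\beta>0$. Define

$$\beta_c=\frac{\sqrt{x_+}}{\sqrt{x_+}+x_-},\qquad r_1=\frac{\sqrt{1+\beta^2x_-(1+x_-)}-x_-}{1+x_-},\qquad r_c=\frac{(1-\beta)x_+}{x_-}.$$

**Theorem 3.** *Let $0<\beta\le1$. The minimum $r_*$ of $R$ is less than one, and it is attained at*

$$\gamma_{\rm S}^{\rm opt}=-\frac{1+r_*}{\beta},\qquad\gamma_{\rm F}^{\rm opt}=\frac{1-u_*}{\beta},\tag{26}$$

*where $r_*$ and $u_*$ are as follows.*

*(i) If $\beta\le\beta_c$, then $r_*=r_1$ and $u_*=-r_1$. The minimizer is unique when $\beta<\beta_c$.*

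*(ii) If $\beta>\beta_c$, put*

$$u(r)=\frac1{x_-}\left[\frac{\beta^2x_+-r^2}{x_-(r-r_c)}-(1+\beta)x_+\right].$$

*Then $r_*$ is the least $r>r_c$ such that $|u(r)|\le r$ and the quadratic $x\mapsto\Phi_x(r)$, taken with $(u,v)=(u(r),-r)$, is nonnegative on $I$. Moreover $u_*=u(r_*)$.*

*Proof.* Let $0<r<1$. With $y=1-x$, we can rewrite (7) as

$$\Phi_x(\mu)=(\mu-U)(\mu-V)+\beta^2y,\qquad U=(1+\beta)y+ux,\quad V=(1-\beta)y+vx .\tag{27}$$

*Step 1: if $v=-r$ and $|u|\le r$, then $R\le r$ is equivalent to*

$$\Phi_{x_-}(0)\le r^2\qquad\text{and}\qquad\Phi_x(r)\ge0\ \text{ for all }x\in I.\tag{28}$$

A real monic quadratic $\Phi$ has both roots in $|\mu|\le r$ exactly when $\Phi(0)\le r^2$ and $\Phi(\pm r)\ge0$. Here

$$\Phi_x(-r)=y\big[(1+r)^2y+x\big((r+u)(1+r-\beta)+\beta^2\big)\big]\ge0$$

holds automatically. The function $x\mapsto\Phi_x(0)$ is convex, since its leading coefficient is $(1+\beta-u)(1-\beta+r)$. It equals $uv\le r^2$ at $x=1$. So the condition on $\Phi_x(0)$ need only be checked at $x_-$.

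*Step 2: if $R\le r$ at some $(u,v)$, then $R\le r$ at a point with $v=-r$.*

Put $m=(u+v)/2$, $w=(v-u)/2$ and $t=y/x$. On $I$ we have $0<t\le t_*:=x_+/x_-$. The roots of $\Phi_x$ are

$$y+mx\pm x\sqrt{Q_w(t)},\qquad Q_w(t)=w^2-\beta(\beta+2w)t.$$

We change $(m,w)$ while preserving three consequences of $R\le r$:

- $|m|+|w|\le r$;
- no real root exceeds $r$ for $x\in I$;
- $\Phi_{x_-}(0)=(x_++mx_-)^2-x_-^2Q_w(t_*)\le r^2$.

Suppose first that $w>0$. If $Q_0(t_*)\ge Q_w(t_*)$, replace $w$ by $0$, which leaves no real roots on $I$. Otherwise $Q_0(t_*)<Q_w(t_*)\le Q_{-w}(t_*)$, so some $w'\in[-w,0]$ has $Q_{w'}(t_*)=Q_w(t_*)$. Since $Q_{w'}(0)\le Q_w(0)$ and both functions are affine, $Q_{w'}\le Q_w$ on $[0,t_*]$. Replace $w$ by $w'$. In either case the three properties persist.

We may now assume $w\le0$. Decrease $m$ to $|w|-r$, so that $v=-r$. This moves all roots to the left and decreases the positive number $x_++mx_-$. The three properties again persist, and they imply (28).

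*Step 3: the minimum.* At $u=v=-r$ the second condition in (28) is automatic. The first reads

$$h(r):=r^2-(x_+-rx_-)^2-\beta^2x_+x_-\ge0.$$

The function $h$ increases on $[0,\infty)$, vanishes at $r_1$, and has $h(1)=(4-\beta^2)x_+x_->0$. Hence $r_*\le r_1<1$. The minimum exists because $R$ is continuous and $R\ge\max(|u|,|v|)$. It is positive because $\Phi_{x_-}(0)>0$ at $u=v=0$.

When $v=-r$ and $x=x_-$, we have $V=x_-(r_c-r)$. By (27), $h(r_c)=r_c^2-\beta^2x_+$. It follows that $r_1\le r_c$ exactly when $\beta\le\beta_c$, with equality only at $\beta_c$.

In case (i), consider the square $|u|,|v|\le r_1$, outside which $R>r_1$. On this square, at $x=x_-$, we have $U>0$ and $V\ge0$, and both are smallest at $u=v=-r_1$. Therefore

$$R^2\ge\Phi_{x_-}(0)=UV+\beta^2x_+\ge r_1^2.$$

If $\beta<\beta_c$, the last inequality is strict away from that corner.

In case (ii), take a minimizer with $v=-r_*$. If $r_*\le r_c$, then lowering $u$ to $-r_*$ would not increase $\Phi_{x_-}(0)$. This would give $h(r_*)\ge0$, hence $r_*\ge r_1>r_c$, a contradiction. So $r_*>r_c$, and $V<0$ throughout $I$.

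The first condition in (28) now says $u\ge u(r_*)$, and $u(r_*)\ge-r_*$ because $h(r_*)\le0$. By (27), lowering $u$ increases $\Phi_x(r_*)$. Hence $u=u(r_*)$ also satisfies (28), and $r_*$ has the properties listed in (ii). Conversely, any $r<1$ with those properties gives $R\le r$ by Step 1, so $r\ge r_*$. ∎

The spectral radius of $d_\perp$ is at least $\max(|u|,|v|)$ with probability tending to one, and the convergence in Theorem 2 is uniform on bounded sets. So even $\gamma$ parameters tuned to the individual object cannot improve on $r_*$ in the limit.

The limit of interest in crystallography is $\sigma\to0$. The minimum $r_*$ is continuous in $\sigma$, and the proof above remains valid at $\sigma=0$, where $I=\{\frac12\}$ and $\beta_c=2-\sqrt2$. In case (ii), since $V<0$ and both roots have modulus at most $r_*$,

$$\beta^2/2=\Phi_{1/2}(V)\le(r_*-V)^2,\qquad V=(1-\beta-r_*)/2.$$

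Equality corresponds to a double root at $r_*$, and is attained by the admissible value $u=5r_*-2$. Thus

$$\lim_{\sigma\to0}r_*=\begin{cases}\frac13\big(\sqrt{4+3\beta^2}-1\big),&0<|\beta|\le2-\sqrt2,\\[4pt] \frac13\big(1+(\sqrt2-1)|\beta|\big),&2-\sqrt2\le|\beta|\le1.\end{cases}\tag{29}$$

In the same limit, the values (2) give $v=0$, $u=(\beta-1)/2$ and

$$\Phi_{1/2}(\mu)=\mu^2-\tfrac14(3+\beta)\mu+\tfrac18(1+\beta)^2.$$

The limiting rates $R$ compare as follows.

| Choice of $\gamma$ | $\beta=-1$ | $\beta=-\frac12$ | $\beta=\frac12$ | $\beta=1$ |
|---|---|---|---|---|
| Orthogonal tangent spaces [1] | 0.707 | 0.559 | 0.559 | 0.707 |
| Frobenius values (2) | 1 | 0.750 | 0.530 | 0.707 |
| Theorem 3 | 0.471 | 0.393 | 0.393 | 0.471 |

At $\beta=1$ the optimum is $\gamma_{\rm S}\approx-1.471$, $\gamma_{\rm F}\approx0.643$. Asymptotically it needs fewer than half as many iterations per digit of accuracy as (2). The two Frobenius entries with $\beta<0$ are set by the single eigenvalue $u$ belonging to $\rho$, which normalized traces cannot see.

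These conclusions concern real objects with one voxel per atom and complete modulus data. Extended atoms, and the fixed supports such as disks also considered in [2], are not covered. As in [2], the optimization is local and does not address the time needed to reach the neighbourhood of the solution.

## Appendix

### A.1. Influence of a single site

For a function $F$ of the object, let $\nabla_hF$ be the supremum of $|F(\rho')-F(\rho)|$ over admissible $\rho'$ that differ from $\rho$ only at $h$. We use the following consequence of the moment inequality of Boucheron, Bousquet, Lugosi and Massart [18, Theorem 2]. For independent coordinates and $p\ge2$,

$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_h(\nabla_hF)^2\Big)^{1/2}\Big\|_{L^p},\tag{A.1}$$

where $C$ is an absolute constant.

Put $\dot P=P-\sigma$ and $B_j=A^j-a_j$. Call $P$ and $\dot P$ *site letters*, and call $A$ and $B_1,\dots,B_{2n}$ *Fourier letters*. All are symmetric covariant contractions. A *word* is a product $W=L_1\cdots L_\ell$ of $\ell\le4n$ letters.

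For deterministic unit vectors $\eta,\eta'$, set

$$F=\langle\eta,W\eta'\rangle,\qquad\eta_i=(L_1\cdots L_{i-1})^*\eta,\qquad\eta_i'=L_{i+1}\cdots L_\ell\,\eta'.$$

We claim that for every $G'\subset G$,

$$\sum_{h\in G'}(\nabla_hF)^2\le C^n\Big[\frac1N+\max_{i\le i'}\sum_{h\in G'}|\eta_i(h)|^2|\eta'_{i'}(h)|^2+\max_i\sum_q\|E_q\eta_i\|^2\|E_q\eta_i'\|^2\Big].\tag{A.2}$$

The first maximum is over positions of site letters, and the second over positions of Fourier letters.

To prove this, expand $W(\rho')-W(\rho)$ in the increments of the letters. There are fewer than $2^\ell$ terms. A site increment is $0$ or $\pm e_he_h^{\rm T}$, and a Fourier increment is given by (11). The terms are of four kinds.

1. A term with only site increments is at most $|\eta_i(h)||\eta'_{i'}(h)|$, where $i$ and $i'$ are the first and last positions changed.
2. A term with two or more Fourier increments is $O(n^2/N)$.
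3. A term with one Fourier increment and at least one site increment has a site increment first or last. It is $O(nN^{-1/2})$ times $|\eta_i(h)|$ or $|\eta'_{i'}(h)|$. Its squares sum to $O(n^2/N)$.
4. A term consisting of a single Fourier increment has a remainder $O(n^2/N)$ and a linear part. The linear part is controlled by Parseval's identity, $N^{-1}\sum_h|\langle a,T_{\pm h}a'\rangle|^2=\sum_q|\hat a_q|^2|\hat a'_q|^2$. This gives the last term of (A.2), because $K$ and $K'$ commute with every $E_q$.

The same proof applies if a deterministic translation is inserted among the letters, since its increment is zero.

### A.2. Matrix elements of words

Take $p=\lceil\log N\rceil$. The maximum of $N$ random variables then has $L^p$ norm at most ${\rm e}$ times the largest individual norm. We show that the following have $L^p$ norm at most $N^{-1/2+o(1)}$, uniformly in the word and the indices:

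- **(a)** $\langle e_s,W\psi_q\rangle$, and $\langle\psi_q,W\psi_{q'}\rangle$ with $q'\ne\pm q$, for every word $W$;
- **(b)** every entry $W_{st}$ of an *alternating* word $W=B_{j_0}\dot PB_{j_1}\cdots\dot PB_{j_l}$.

Both proofs are inductions with at most $4n$ steps, and each step loses a factor $C^n\sqrt p$. The total loss is $(C^n\sqrt p)^{4n}=N^{o(1)}$.

*Proof of (a).* By covariance, $\mathbb EW$ is diagonal in the Fourier basis. The two means are therefore at most $N^{-1/2}$ and zero, respectively.

For the fluctuations use (A.1) and (A.2), by induction on the length, starting from the empty word. The site sum in (A.2) is at most $\max_h|\eta'_{i'}(h)|^2$, which involves elements of the first type for a shorter word. For $\langle e_s,W\psi_q\rangle$, the Fourier sum is at most $2\max_{q''}\|E_{q''}\eta_i\|^2$, again of the first type. For $\langle\psi_q,W\psi_{q'}\rangle$, each frequency $q''$ differs from $\pm q$ or from $\pm q'$. One factor in each summand is thus bounded by elements of the second type for a shorter word, while the other factor has sum at most $2$. This closes the induction.

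*Proof of (b).* We induct on $l$. In (A.2), the Fourier sum is bounded by (a). The site sum is bounded by the squared entries of shorter alternating words. It remains to bound the mean.

For $l=0$, apply (12) to the two coefficients of $B_j$ in the form (9). Their Gaussian means vanish, by the definition of $a_j$ and by isotropy. Hence $\mathbb E(B_j)_{st}=O(n^3N^{-1/2})$.

For $l\ge1$, write $W=B\dot PW'$. Since $\xi_h-\sigma$ is centred and independent of all quantities with subscript $[h]$,

$$\mathbb EW_{st}=\sum_h\mathbb E\,(\xi_h-\sigma)\Big[(B-B_{[h]})_{sh}W'_{ht}+(B_{[h]})_{sh}(W'-W'_{[h]})_{ht}\Big].$$

Apply the Cauchy–Schwarz inequality jointly to the sum and the expectation. In each resulting sum of squares, use covariance to translate $h$ to the origin. The sums become squared norms of a row or column, so

$$|\mathbb EW_{st}|\le\big(\mathbb E\|(B-B_{[0]})e_0\|^2\big)^{1/2}+\big(\mathbb E\|e_0^{\rm T}(W'-W'_{[0]})\|^2\big)^{1/2}.$$

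The first term is $O(nN^{-1/2})$ by (11). In the second, telescope the difference with the unchanged letters on the left. Each Fourier letter contributes $O(nN^{-1/2})$. Each site letter contributes at most the modulus of the $(0,0)$ entry of a shorter alternating word. This closes the induction.

### A.3. Proof of Lemma 1

Any product of $\ell$ factors $P$ and $A$ can be expanded using

$$P=\dot P+\sigma,\qquad \dot PP=(1-\sigma)(\dot P+\sigma),\qquad A=B_1+a_1,$$

$$B_jA=B_{j+1}-a_jB_1+(a_{j+1}-a_ja_1).$$

The result is $c+c'\dot P$ plus a combination of alternating words, each possibly flanked by $\dot P$. The coefficients are deterministic and their absolute values sum to at most $3^\ell$.

For $(PAP)^j$ the same expansion holds in the free model. Multiplying it there by $\mathsf p$ and taking the trace removes all the alternating words, and gives $c+c'(1-\sigma)=m_j$. For $j\le2n$, statement (b) therefore bounds the $L^p$ norm of $\xi_s\big(((PAP)^j)_{ss}-m_j\big)$ by $N^{-1/2+o(1)}$. Markov's inequality with exponent $p$ and a union bound prove Lemma 1. ∎

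The same expansion also proves:

- **(c)** off-diagonal entries of any fixed product of factors $P$ and $A$ have $L^p$ norm at most $N^{-1/2+o(1)}$.

### A.4. Proof of Lemma 2

Let $W=(PA)^jP$ and $\Gamma=Y^{\rm T}Y$, so that $\Gamma_{st}=\langle e_s,WT_{\pm(t-s)}We_t\rangle$. By covariance $\mathbb E\Gamma$ commutes with translations. Its eigenvalue on $\psi_{q'}$ is

$$\mathbb E\|Y\psi_{q'}\|^2=\sum_q\mathbb E|\langle\psi_q,W\psi_{q'\mp q}\rangle|^2 .$$

If $q'\ne0$, then $q'\mp q\in\{q,-q\}$ for at most $2^\nu$ values of $q$. By (a), the eigenvalue is then at most $N^{o(1)}$. So $\mathbb E\Gamma$ is within $N^{o(1)}$, in operator norm, of a multiple of the all-ones matrix.

The entry $\Gamma_{st}$ vanishes unless $s,t\in S$. For $s\ne t$, condition on $s,t\in S$. The coordinates remain independent, and the conditional mean is $\sigma^{-2}\mathbb E\Gamma_{st}$. We bound the conditional variance by (A.1) with $p=2$.

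Under this conditioning, changing $\rho_s$ or $\rho_t$ affects only Fourier letters, so these two sites contribute $O(1/N)$. For the other sites use (A.2) with $G'=G\setminus\{s,t\}$. In each sum there, at least one of the two vectors does not involve the translation. Its coordinates on $G'$ are small by (c), and its Fourier coordinates are small by (a). The other vector has norm at most one. Hence

$$\mathbb E\big(\Gamma_{st}-\sigma^{-2}\xi_s\xi_t\,\mathbb E\Gamma_{st}\big)^2\le N^{-1+o(1)}\qquad(s\neq t).$$

The diagonal entries are bounded, so $\mathbb E\|\Gamma-\sigma^{-2}P(\mathbb E\Gamma)P\|_{\rm HS}^2\le N^{1+o(1)}$. With probability tending to one, $\Gamma$ is therefore within $N^{2/3}$ of a multiple of $\xi\xi^{\rm T}$ in operator norm.

Finally, put $\overline Y=Y\xi/|S|$ and $Q=1-\xi\xi^{\rm T}/|S|$. Since $Q\xi=0$,

$$\|Y-\overline Y\xi^{\rm T}\|^2=\|Q\Gamma Q\|\le N^{2/3}$$

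with probability tending to one. ∎

## References

[1] Elser V 2003 Phase retrieval by iterated projections *J. Opt. Soc. Am. A* **20** 40

[2] Elser V 2003 Random projections and the optimization of an algorithm for phase retrieval *J. Phys. A: Math. Gen.* **36** 2995 (arXiv:math/0207172)

[3] Bauschke H H, Bello Cruz J Y, Nghia T T A, Phan H M and Wang X 2014 The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle *J. Approx. Theory* **185** 63

[4] Bauschke H H, Bello Cruz J Y, Nghia T T A, Phan H M and Wang X 2014 Optimal rates of convergence of matrices with applications, arXiv:1407.0671

[5] Fält M and Giselsson P 2017 Optimal convergence rates for generalized alternating projections, arXiv:1703.10547

[6] Chen P and Fannjiang A 2018 Fourier phase retrieval with a single mask by Douglas–Rachford algorithms *Appl. Comput. Harmon. Anal.* **44** 665

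[7] Barnett A, Epstein C L, Greengard L and Magland J 2018 Geometry of the phase retrieval problem, arXiv:1808.10747

[8] Zhang R and Zhang H 2026 Stability of sparse crystallographic phase retrieval, arXiv:2611.40405

[9] Wachter K W 1980 The limiting empirical measure of multiple discriminant ratios *Ann. Statist.* **8** 937

[10] Collins B 2005 Product of random projections, Jacobi ensembles and universality problems arising from free probability *Probab. Theory Relat. Fields* **133** 315

[11] Farrell B 2011 Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices *J. Fourier Anal. Appl.* **17** 733

[12] Haikin M, Zamir R and Gavish M 2017 Random subsets of structured deterministic frames have MANOVA spectra *Proc. Natl Acad. Sci. USA* **114** E5024

[13] Kunisky D 2023 Generic MANOVA limit theorems for products of projections, arXiv:2301.09543

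[14] Dudeja R and Bakhshizadeh M 2020 Universality of linearized message passing for phase retrieval with structured sensing matrices, arXiv:2008.10503

[15] Halmos P R 1969 Two subspaces *Trans. Amer. Math. Soc.* **144** 381

[16] Voiculescu D V, Dykema K J and Nica A 1992 *Free Random Variables* (Providence, RI: American Mathematical Society)

[17] Mézard M, Parisi G and Virasoro M A 1987 *Spin Glass Theory and Beyond* (Singapore: World Scientific)

[18] Boucheron S, Bousquet O, Lugosi G and Massart P 2005 Moment inequalities for functions of independent random variables *Ann. Probab.* **33** 514
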